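# A No-Free-Lunch Theorem for Learning Quantum Channels from Entangled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The no-free-lunch (NFL) theorem for entangled data bounds how well a $d$-dimensional unitary can be learned from $t$ training states of Schmidt rank $r$. We extend it to quantum channels of every Kraus rank $\kappa$ and to arbitrary learning algorithms. For a Haar-random channel, we determine up to universal constants the largest fraction of the risk that a training set can remove, for all $d,r,t$ and $\kappa\le d^2$. The known bound is the case $\kappa=1$. As $\kappa$ grows, the quantity that limits learning changes from $r^2t^2$ to $r^3t^2d/\kappa$ and then to $r^2t$. Halving the risk requires $\Omega(d/r+\kappa/r^2)$ training states, and that order suffices to learn the channel exactly.

*Introduction.—* An NFL theorem measures how much of an unknown map a training set leaves undetermined. Poland, Beer and Osborne [1] proved one for learning a unitary from pure states. Sharma et al. [2] let the inputs be entangled with a reference system and found that the Schmidt rank multiplies the effective number of examples.

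Later work treats the linear structure of the training set [3], mixed training states [4,5], finitely many measurements [6] and continuous variables [7]. In all of these results the target is unitary. Real devices interact with an environment, and one would like to know what entangled data are worth in that case.

The closest result we know for such targets is due to Caiaffa and Piani [8]. They show that order $d^2/r^2$ inputs of Schmidt rank $r$ are necessary and sufficient to identify an arbitrary channel. This gives no bound on the risk below the threshold and takes no account of the Kraus rank. Work on channels of low Kraus rank counts scalar measurements [9,10] or channel uses [11], rather than distinct entangled examples. Bayes errors for related matrix sensing problems are known for random designs [12], whereas an NFL theorem must hold for every design.

In this Letter we prove an NFL theorem for all Kraus ranks and construct training sets that match it. We first recall the unitary result. We then state the theorem, discuss its consequences and describe the training sets. All proofs are in the Supplemental Material. Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

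*Results.—* Let $U$ be a Haar-random unitary on $\mathbb C^d$, and let the hypothesis $W$ be a unitary that agrees with $U$ on $t$ states of Schmidt rank $r$. Write $x=|x\rangle\langle x|$ for a Haar-random test input and $D_T$ for the trace distance. The main theorem of Ref. [2] is

$$
\mathbb E\int dx\,D_T^2(UxU^\dagger,WxW^\dagger)\ \ge\ 1-\frac{r^2t^2+d+1}{d(d+1)} .\tag{1}
$$

Its proof uses the fact that the inputs occupy a subspace of dimension at most $rt$. That argument gives nothing once $rt\ge d$, although a noisy channel may then still be almost entirely unknown. A second obstruction is needed.

*Quantum NFL theorem for channels.—* Let $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^\kappa$ be a Haar-random isometry, with $d\ge2$. The target is

$$\Lambda(A)=\mathrm{Tr}_{\mathbb C^\kappa}(VAV^\dagger).$$

This is the standard random channel [13]. For $\kappa\le d^2$ it has Kraus rank $\kappa$ almost surely, and for $\kappa=1$ it is a Haar-random unitary.

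A training set consists of $t\ge1$ pure states $\psi_j$ of Schmidt rank at most $r\le d$, chosen independently of $\Lambda$. The learner receives exact descriptions of the outputs $(\Lambda\otimes\mathrm{id})(\psi_j)$ and returns any channel $\Gamma$. We do not assume that $\Gamma$ fits the data. Lower bounds in this model also apply to learners holding any number of copies of the outputs.

As in Ref. [14], up to a factor of two, the risk is

$$R=\int dx\,\|\Lambda(x)-\Gamma(x)\|_2^2 .$$

Let $R^*$ be the least value of $\mathbb ER$ over all learners for the given training set. Without data, the least value is

$$R_0=\sigma^2\Big(1-\frac1{d\kappa}\Big),\qquad \sigma^2=\frac{\kappa(d^2-1)}{d^2\kappa^2-1}.$$

We define the *learned dimension* $\mathcal D$ of the training set by

$$R^*=R_0-\frac{\sigma^2\,\mathcal D}{d(d+1)} .$$

Up to a constant factor, $\mathcal D/d^2$ is the fraction of the risk that the data remove.

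**Theorem.** *Let $k=\min(rt,d)$.*

*(i) For every training set and every learner,*

$$
\mathbb ER\ \ge\ \sigma^2\left[1-\frac{k(k+1)+\frac{(d-k)(d-k+1)}{d\kappa-k}}{d(d+1)}\right],\tag{2}
$$

*where the inner fraction is zero if $k=d$. In particular, $\mathcal D\le k(k+1)$.*

*(ii) For every training set,*

$$
\mathcal D\ \le\ (1+\eta)\,r^2t\Big(1+\sqrt{kd/\kappa}\Big)^2+k,\qquad \eta=Cd^{-1/3}\log(d\kappa).\tag{3}
$$

*(iii) Some training set has $\mathcal D\ge c\min\{k^2,\ r^2t(1+kd/\kappa)\}$.*

*Hence, for $\kappa\le d^2$, the maximum over training sets is*

$$
\max\mathcal D=\Theta\Big(\min\Big\{k^2,\ r^2t\Big(1+\frac{kd}{\kappa}\Big)\Big\}\Big).\tag{4}
$$

For $\kappa=1$ and $rt<d$, the right side of (2) is exactly that of (1). Section A also recovers (1) itself from the same calculation.

Part (ii) is the main new step. We reveal to the learner the components of $V$ along most output directions. Nearly all of the data then become linear in what remains, and each real linear constraint explains one unit of variance. The remaining constraints are quadratic and noiseless, so they carry infinite Shannon information. We control them by a geometric argument that holds for every training set, however degenerate.

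*Implications of results.—* For $rt\le d$ and $\kappa\le d^2$, Eq. (4) has three regimes.

| Kraus rank | Order of $\max\mathcal D$ |
|---|---|
| $\kappa\le rd$ | $r^2t^2$ |
| $rd\le\kappa\le rtd$ | $r^3t^2d/\kappa$ |
| $\kappa\ge rtd$ | $r^2t$ |

For $rt\ge d$, the removable fraction of the risk is of order $\min(1,r^2t/\kappa)$.

The unitary law therefore survives, up to constants, until the Kraus rank reaches $rd$. Beyond that point, increasing $r$ is worth more than increasing $t$ by the same factor.

The number of examples needed follows, and it is the same for the trace-distance risk of Ref. [2].

**Corollary.** *Let $\kappa\le d^2$ and*

$$t^*=\frac dr+\frac{\kappa}{r^2}.$$

*If $t\le ct^*$, then every training set and every learner satisfy $\mathbb ER\ge R_0/2$ and*

$$\mathbb E\int dx\,D_T^2(\Lambda(x),\Gamma(x))\ge c\min(1,d/\kappa).\tag{5}$$

*The mean squared trace distance between the Choi states of $\Lambda$ and $\Gamma$ is then also at least $c$. If $t\ge54t^*$, some training set determines $\Lambda$ almost surely.*

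The right side of (5) has the same order as the risk of always guessing the maximally mixed output. The threshold interpolates between $d/r$ for unitaries [2] and $d^2/r^2$ for unrestricted channels [8]. For example, at $\kappa=d^{3/2}$ and $r=d^{1/4}$ those two values are $d^{3/4}$ and $d^{3/2}$, while $t^*$ is of order $d$. Counting parameters suggests the term $\kappa/r^2$, but it only shows that the risk is nonzero.

*Implementations.—* The training sets in part (iii) are explicit. Choose $a$ basis vectors as *pivots*, and use inputs that reveal $\Lambda(|i\rangle\langle j|)$ for every pivot $i$ and every $j$ in a larger set. The pivots single out a subspace of the environment of dimension $\min(ad,\kappa)$. The contribution of that subspace to $\Lambda$ can be reconstructed exactly on the larger set. The reconstruction formula is the Nyström extension [15], which also underlies bounded-rank state tomography [16].

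In the two outer regimes we also obtain the leading constants. For $\kappa\le d^2$:

- If $\lceil\kappa/d\rceil/r\to0$, then $\max\mathcal D=(1+o(1))k^2$.
- If $\kappa/(rtd)\to\infty$, then $\max\mathcal D=(1+o(1))(r^2t+rt)$.

*Discussion.—* The theorem removes the assumption of unitarity from the entangled NFL bound and is tight up to constants at every Kraus rank. We have not matched the constants in the middle regime. Our proof of (3) also requires the inputs to be fixed in advance, and we do not know whether adaptive inputs can do better. Finally, the matching training sets use exact output states, so their cost in measurement shots remains to be studied.

---

# Supplemental Material

Section A proves part (i) of the theorem. Section B bounds what linear and quadratic data reveal about a random isometry, and Section C uses this to prove part (ii). Section D proves part (iii) and the two leading constants. Section E proves the corollary.

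## A. Quantum No-Free-Lunch Theorem: The Subspace Bound

Put $L=d\kappa$ and $n=r^2t$. We write $\|\cdot\|$ for the operator norm. Fix the training inputs; random inputs are covered by conditioning.

Let $S_j\subseteq\mathbb C^d$ be the support of the reduced state of $\psi_j$. By the Schmidt decomposition, knowing the $j$th output is equivalent to knowing $\Lambda$ on the operators supported on $S_j$. The data therefore generate the same $\sigma$-algebra $\mathcal F$ as the restriction of $\Lambda$ to a space $\mathcal A$ spanned by at most $n$ Hermitian operators.

Choose a $k$-dimensional subspace containing every $S_j$, with projector $P$ and orthonormal basis $|1\rangle,\dots,|k\rangle$. The data are a function of $VP$.

Define

$$\tilde\Lambda(A)=\Lambda(A)-\mathrm{Tr}(A)\,I/d,\qquad \hat\Lambda=\mathbb E[\tilde\Lambda\mid\mathcal F].$$

The second moments of a Haar unitary give

$$\mathbb E\|\Lambda(A)\|_2^2=\frac{d(\kappa^2-1)|\mathrm{Tr}A|^2+\kappa(d^2-1)\|A\|_2^2}{L^2-1}.$$

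Subtracting $|\mathrm{Tr}A|^2/d$ yields

$$\mathbb E\|\tilde\Lambda(A)\|_2^2=\sigma^2\big(\|A\|_2^2-|\mathrm{Tr}A|^2/L\big).\tag{A1}$$

This gives the value of $R_0$. Note that $3/4\le\kappa\sigma^2\le1$.

The optimal learner returns the posterior mean $\mathbb E[\Lambda\mid\mathcal F]$, which is a channel. Since $\int dx\,x^{\otimes2}=(I+\mathrm{SWAP})/(d(d+1))$, in any orthonormal basis we have

$$\sigma^2\mathcal D=\sum_{i,j\le d}\mathbb E\|\hat\Lambda(|i\rangle\langle j|)\|_2^2+\mathbb E\|\hat\Lambda(I)\|_2^2 .\tag{A2}$$

**Proof of (i).** For $k=d$ the right side of (2) is zero, so assume $k<d$. Given $VP$, the restriction of $V$ to the range of $P^\perp=I-P$ is a Haar isometry into the orthogonal complement of the range of $VP$. Hence

$$\mathbb E[VAV^\dagger\mid VP]=VPAPV^\dagger+\mathrm{Tr}(P^\perp A)\,\frac{I-VPV^\dagger}{L-k}.$$

Taking the partial trace and centering gives

$$\mathbb E[\tilde\Lambda(A)\mid VP]=\tilde\Lambda\Big(PAP-\frac{\mathrm{Tr}(P^\perp A)}{L-k}P\Big).\tag{A3}$$

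Let $\omega=\langle x|P|x\rangle$. By (A1), the error of the estimate (A3) on the input $x$ has mean square

$$\mathbb E\Big\|\tilde\Lambda\Big(x-PxP+\frac{1-\omega}{L-k}P\Big)\Big\|_2^2=\sigma^2\Big[1-\omega^2-\frac{(1-\omega)^2}{L-k}\Big].$$

No function of the data can do better. Inserting

$$\int dx\,\omega^2=\frac{k(k+1)}{d(d+1)},\qquad\int dx\,(1-\omega)^2=\frac{(d-k)(d-k+1)}{d(d+1)}$$

proves (2). The bound $\mathcal D\le k(k+1)$ follows from $(d-k)/(L-k)\le d/L$. It also holds for $k=d$, since $R^*\ge0$. ∎

For $\kappa=1$ and $k<d$, the same conditional mean shows that every unitary hypothesis $W$ satisfies

$$\mathbb E\big[|\mathrm{Tr}\,U^\dagger W|^2\,\big|\,UP\big]=|\mathrm{Tr}\,PU^\dagger W|^2+\frac{\|P^\perp U^\dagger WP^\perp\|_2^2}{d-k}\le k^2+1 .$$

The left side of (1) equals $1-(d+\mathbb E|\mathrm{Tr}\,U^\dagger W|^2)/(d(d+1))$, so (1) follows.

## B. Random Isometries Conditioned on Linear and Quadratic Data

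**Proposition.** *Let $k\le K$, and let $\Omega$ be a uniformly random complex $k\times K$ matrix with orthonormal rows. Let $\mathcal H$ be generated by $\nu$ real-linear functionals and $\ell_1$ real polynomials of degree at most two in the real and imaginary parts of the entries of $\Omega$. Then*

$$2K\,\mathbb E\big\|\mathbb E[\Omega\mid\mathcal H]\big\|_2^2\le\nu+C(\ell_1+k^2)\log(2kK).$$

No independence or conditioning assumption is made on the functionals or the polynomials.

We use Sard's theorem, the area formula and Milnor's bound [17]. The last says that a real algebraic set in $\mathbb R^j$ defined by polynomials of degree at most $\delta$ has at most $(2\delta)^j$ connected components, and hence at most that many isolated points. Lemma 1 adapts the classical Cartan–Remez argument. Lemma 3 follows the strategy of Yomdin's quantitative Sard theorem [18], and it exploits the small number of quadrics as in Barvinok's work [19].

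### 1. Setup

Put $m=2kK$. In this section $x=\sqrt{2K}\,\Omega$, viewed as a vector in $\mathbb R^m$. Then $|x|^2=m$ and $\mathbb E\,xx^T=I$.

The vector $x$ is uniform on the manifold $M=\{g=0\}$, where $g$ lists the $\ell_0=k^2$ real quadratic equations for orthogonality and length of the rows. Right multiplication by $U(K)$ is isometric, preserves $g$ and is transitive on $M$. Thus

$$J_0=\det(Dg\,Dg^T)^{1/2}$$

is a positive constant on $M$.

Discard redundant linear functionals. Choose orthonormal coordinates $x=(w,z)$, with $w\in\mathbb R^\nu$ and $z\in\mathbb R^N$, in which the linear data are equivalent to $w$. Let $q$ be the vector of $\ell_1$ polynomials, and put $f=(g,q)$ and $\ell=\ell_0+\ell_1$. Since $\mathbb E|w|^2=\nu$, it suffices to prove

$$\mathbb E\big|\mathbb E[z\mid w,q]\big|^2\le C\ell\log m.\tag{B1}$$

This is trivial if $N\le\ell$, so assume $N>\ell$. For each set $B$ of $\ell$ coordinates of $z$, define

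$$\Delta_B=\det\frac{\partial f}{\partial z_B},\qquad\Delta_*=\max_B\max_{x\in M}|\Delta_B(x)|.$$

Each $\Delta_B$ is a polynomial of degree at most $\ell$. We write $\gamma$ for the standard Gaussian density in any dimension.

### 2. Three lemmas

**Lemma 1.** *If a polynomial $\Delta$ of degree at most $\ell$ does not vanish identically on $M$, then*

$$\mathbb E\log|\Delta(x)|\ge\log\max_M|\Delta|-C\ell\log m .$$

*Proof.* Let $x_0$ maximize $|\Delta|$ on $M$, and write $x=x_0U$ with $U$ Haar in $U(K)$. The principal logarithm gives $U=e^{\mathrm isH}$ with $H$ Hermitian, $\|H\|=\pi$ and $0<s\le1$. By Weyl's integration formula, the conditional density of $s$ given $H$ is

$$\rho(s)\propto s^{K-1}\prod_{i<j}\sin^2\frac{s(h_i-h_j)}2,$$

where the $h_i$ are the eigenvalues of $H$. Since $\sin(u)/u$ decreases on $[0,\pi]$, the ratio $\rho(s)/s^{K^2-1}$ is nonincreasing. Therefore $1\ge\int_0^s\rho\ge s\rho(s)/K^2$, so $\log s$ has conditional density at most $K^2$.

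For any complex $s'\ne0$ and $\epsilon\le1/2$, it follows that

$$\Pr\big(|1-s/s'|\le\epsilon\,\big|\,H\big)\le K^2\log\frac{1+\epsilon}{1-\epsilon}\le3K^2\epsilon .$$

Integrating this tail bound gives

$$\mathbb E\big[\log|1-s/s'|\,\big|\,H\big]\ge-1-\log(3K^2).\tag{B2}$$

Now fix $H$. The function $F(s)=\Delta(x_0e^{\mathrm isH})$ is a finite exponential sum with real frequencies in $[-\pi\ell,\pi\ell]$. It is bounded by $|F(0)|$ on the real line. By the Phragmén–Lindelöf principle, its entire extension satisfies $|F(s)|\le e^{4\pi\ell}|F(0)|$ for $|s|\le4$. By Jensen's formula, it has at most $4\pi\ell/\log2$ zeros $s_j$ in $|s|\le2$.

Put $F_1(s)=F(s)/\prod_j(1-s/s_j)$. Every factor in the product has modulus at least one on $|s|=4$, so $F_1$ obeys the same upper bound as $F$ in $|s|\le4$. Thus

$$4\pi\ell+\log|F(0)|-\log|F_1(s)|$$

is nonnegative and harmonic in $|s|<2$, with value $4\pi\ell$ at the origin. Harnack's inequality gives $\log|F_1(s)|\ge\log|F(0)|-8\pi\ell$ for $|s|\le1$. Applying (B2) to each zero and averaging over $H$ completes the proof. ∎

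**Lemma 2.** $\mathrm{vol}(M)\ge(2\pi e)^{m/2}(2\pi K)^{-k^2}$.

*Proof.* Deleting the last row is a 1-Lipschitz map whose fibers are spheres of radius $\sqrt{2K}$. Repeated use of the coarea formula gives

$$\mathrm{vol}(M)\ge\prod_{j=0}^{k-1}\sqrt{\frac2K}\,\frac{(2\pi K)^{K-j}}{(K-j-1)!}.$$

Since $(K-j-1)!\le K!\le eK^{K+1/2}e^{-K}$, the $j$th factor is at least $(2\pi e)^K(2\pi K)^{-j-1}$. ∎

**Lemma 3.** *Let $\mathcal I=\{(w,q(x)):x\in M\}$. Then*

$$Z:=\int_{\mathcal I}\gamma(w)\,dw\,dv\le m^{C\ell}\,\Delta_*/J_0 .$$

*Proof.* We first select a point in almost every fiber of $(w,q)$. We then bound the volume of the image of the selected set.

*Selection.* For $(x,\lambda)\in M\times\mathbb R^\ell$, put

$$\Theta(x,\lambda)=z-\sum_i\lambda_i\nabla_zf_i(x)=A_\lambda z-\beta(w,\lambda).$$

Because $f$ is quadratic, the matrix $A_\lambda$ is affine in $\lambda$, with $A_0=I$, and $\beta$ has degree at most two.

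The set $\{\det A_\lambda=0\}$ has measure zero in $M\times\mathbb R^\ell$. The smooth map $(w,q,\Theta)$ acts between spaces of equal dimension $m+\ell_1$, so the image of this set also has measure zero. By Sard's and Fubini's theorems, we can choose a regular value $\zeta$ of $\Theta$ such that, for almost every $(w,v)$, no preimage of $(w,v,\zeta)$ has $\det A_\lambda=0$. Then

$$\Sigma=\{(x,\lambda):\Theta=\zeta,\ \det A_\lambda\ne0\}$$

is a manifold of dimension $\nu+\ell_1$.

Almost every $(w,v)\in\mathcal I$ is a regular value of $(w,q)$ on $M$. On its fiber, $\partial f/\partial z$ has rank $\ell$. A point of this compact fiber that minimizes $|z-\zeta|$ therefore satisfies the Lagrange condition $\Theta=\zeta$ for some $\lambda$. Thus $(w,q)$ maps $\Sigma$ onto almost all of $\mathcal I$, and

$$Z\le\int_\Sigma\gamma(w)\,|dw\wedge dq| .\tag{B3}$$

Here $dw$, $dq$ and similar symbols denote the wedge product of the differentials of all components.

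*Exchange of coordinates.* Fix $x\in M$. By the Cauchy–Binet formula, some set $O$ of $\ell_0$ coordinates satisfies $|\det\partial g/\partial x_O|\ge J_0m^{-\ell_0}$. The differentials of the other coordinates form a basis of $T_x^*M$. On $T_xM$, expand

$$dw\wedge dq=\sum_Ec_E\,dx_E,\qquad E\subseteq O^c,\quad|E|=\nu+\ell_1 .$$

Only sets $E$ containing every $w$-coordinate outside $O$ occur. For such a set, $O^c\setminus E$ consists of $N-\ell$ coordinates of $z$. Let $B$ be the remaining $\ell$ coordinates of $z$. Wedging the expansion with $dx_{O^c\setminus E}$ and with $dg$ gives

$$|c_E|\,|\det\partial g/\partial x_O|=|\Delta_B(x)| .$$

Consequently, everywhere on $\Sigma$,

$$|dw\wedge dq|\le m^{\ell_0}\frac{\Delta_*}{J_0}\sum_E|dx_E| .\tag{B4}$$

The sum now runs over all $E$ that omit $j\le\ell_0$ coordinates of $w$ and contain $\ell_1+j$ coordinates of $z$. There are at most $(m+1)^{2\ell}$ such sets.

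*Counting.* Fix such a set $E$ and a value of $x_E$. On $\Sigma$ we have $z=A_\lambda^{-1}(\zeta+\beta(w,\lambda))$. A point is therefore specified by $\lambda$ and the omitted coordinates of $w$, which are at most $2\ell$ unknowns. After clearing denominators, the equations $g=0$ and the prescribed coordinates of $z$ become polynomial equations of degree at most $2m+2$.

A point at which $dx_E\ne0$ on $\Sigma$ is an isolated solution. By Milnor's bound, there are at most $(4m+4)^{2\ell}$ such points.

Dropping the omitted coordinates from $\gamma(w)$ only increases it, and the resulting density integrates to one. Each coordinate of $z$ lies in $[-\sqrt m,\sqrt m]$. The area formula thus gives

$$\int_\Sigma\gamma(w)\,|dx_E|\le(4m+4)^{2\ell}(2\sqrt m)^\ell .$$

Together with (B3) and (B4), this proves the lemma. ∎

### 3. Proof of the proposition

We may assume $\Delta_*>0$. Indeed, the left side of (B1) is the supremum of

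$$\mathbb E\big[2\langle u(w,q),z\rangle-|u(w,q)|^2\big]$$

over bounded continuous functions $u$. It is therefore lower semicontinuous in the coordinate frame and the coefficients of $q$, so it suffices to prove (B1) on a dense set of these parameters. At a fixed point of $M$, the minor $\Delta_B$ is analytic in the parameters. It is nonzero when the directions $z_B$ span a space containing the normal space and $q$ gives linear coordinates on the rest of that space. Hence $\Delta_*>0$ on a dense set.

Choose $B$ attaining $\Delta_*$. Let $y$ be the remaining $N-\ell$ coordinates of $z$, and put $u(w,q)=\mathbb E[y\mid w,q]$.

The map $x\mapsto(w,q,y)$ from $M$ to $\mathbb R^{m-\ell_0}$ has Jacobian $|\Delta_B|/J_0$. Its regular preimages are isolated solutions of quadratic equations in the $\ell$ unknowns $z_B$, so each point has at most $4^\ell$ of them. Apply the area formula and integrate over $y$ first:

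$$\int_M\frac{|\Delta_B|}{J_0}\,\gamma(w)\,\gamma(y-u)\,d\mathrm{vol}\le4^\ell Z .\tag{B5}$$

Since $\mathbb E|y-u|^2=\mathbb E|y|^2-\mathbb E|u|^2$,

$$\mathbb E\log[\gamma(w)\gamma(y-u)]=-\frac{m-\ell}2\log(2\pi e)+\frac12\mathbb E|u|^2 .$$

Jensen's inequality applied to (B5) now gives

$$\frac12\mathbb E|u|^2\le\ell\log4+\log\frac{ZJ_0}{\Delta_*}+\mathbb E\log\frac{\Delta_*}{|\Delta_B|}+\log\frac{(2\pi e)^{m/2}}{\mathrm{vol}(M)} .$$

By Lemmas 3, 1 and 2 respectively, each of the last three terms is at most $C\ell\log m$. The coordinates $z_B$ contribute at most $\mathbb E|z_B|^2=\ell$ to the left side of (B1). This proves (B1) and the proposition. ∎

## C. Quantum No-Free-Lunch Theorem: The Kraus-Rank Bound

We prove part (ii). If $\kappa\le d$, then $nkd/\kappa\ge k^2$, and (3) follows from (i). If $d<27$, it follows from (i) by enlarging $C$. Assume therefore that $\kappa>d\ge27$.

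### 1. Reduction to one matrix block

Conditioning (A3) on $\mathcal F$ shows that

$$\hat\Lambda(A)=\hat\Lambda(PAP)-\frac{\mathrm{Tr}(P^\perp A)}{L-k}\hat\Lambda(P).\tag{C1}$$

The terms of (A2) other than those with $i,j\le k$ therefore add up to

$$\frac{(d-k)+(L-d)^2}{(L-k)^2}\,\mathbb E\|\hat\Lambda(P)\|_2^2\le\sigma^2k ,$$

where we used (A1).

For $b\le d$, let $V_b$ be the $k\times\kappa$ matrix with entries $(V_b)_{ie}=\langle b,e|V|i\rangle$. The matrix $\mathbf V=(V_1\ \cdots\ V_d)$ is uniform among $k\times L$ matrices with orthonormal rows. The data are the numbers

$$\langle b|\Lambda(A)|b'\rangle=\mathrm{Tr}(A^TV_bV_{b'}^\dagger),\qquad A\in\mathcal A .\tag{C2}$$

A unitary rotation of the output preserves both the law of $V$ and the $\sigma$-algebra $\mathcal F$. Hence the quadratic form

$$X\mapsto\sum_{i,j\le k}\mathbb E\,\big|\mathrm{Tr}[X\hat\Lambda(|i\rangle\langle j|)]\big|^2$$

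is invariant under unitary conjugation. It vanishes at $X=I$. By Schur's lemma, it equals $\mu\|X\|_2^2$ on traceless matrices, where

$$\mu=\mathbb E\big\|\mathbb E[V_bV_{b'}^\dagger\mid\mathcal F]\big\|_2^2\qquad(b\ne b').$$

Since $(d^2-1)/\sigma^2\le d^2\kappa$, we obtain

$$\mathcal D\le d^2\kappa\,\mu+k .\tag{C3}$$

### 2. Revealing most output directions

Let $p=\lceil d^{2/3}\rceil\le d/2$, and let $\mathcal G$ be generated by $V_{p+1},\dots,V_d$. The matrix

$$T=\sum_{b\le p}V_bV_b^\dagger=I-\sum_{b>p}V_bV_b^\dagger$$

is $\mathcal G$-measurable. By invariance under right multiplication by $U(p\kappa)$,

$$(V_1\ \cdots\ V_p)=T^{1/2}(\Omega_1\ \cdots\ \Omega_p)=T^{1/2}\Omega ,$$

where $\Omega$ is uniform among $k\times p\kappa$ matrices with orthonormal rows and is independent of $\mathcal G$.

Condition on $\mathcal G$ and use a Hermitian basis of $\mathcal A$ in (C2). The data fall into three groups:

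- Entries with $b,b'>p$ are constants.
- Entries with exactly one index at most $p$ give at most $2np(d-p)$ real-linear functionals of $\Omega$.
- Entries with $b,b'\le p$ give at most $np^2$ real quadratic polynomials.

Because $k\le n$ and $k\le d$,

$$\frac{np^2+k^2}{np(d-p)}\le\frac{2p}d+\frac2p\le Cd^{-1/3}.$$

Put $\hat\Omega=\mathbb E[\Omega\mid\mathcal F,\mathcal G]$. The proposition, with $K=p\kappa$, gives

$$\mathbb E\big[\|\hat\Omega\|_2^2\,\big|\,\mathcal G\big]\le(1+\eta)\frac{n(d-p)}\kappa .$$

Let $T'=\sum_{b\le d}V_b^\dagger V_b$. Further conditioning can only increase the mean square of a conditional expectation, so

$$p(d-p)\mu\le\mathbb E\sum_{b\le p<b'}\|T^{1/2}\hat\Omega_bV_{b'}^\dagger\|_2^2\le\mathbb E\Big[\|T\|\,\Big\|\sum_{b'>p}V_{b'}^\dagger V_{b'}\Big\|\,\|\hat\Omega\|_2^2\Big].$$

The two operator norms are $\mathcal G$-measurable, and the second is at most $\|T'\|$. Hence

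$$\mu\le(1+\eta)\frac n{p\kappa}\,\mathbb E\big[\|T\|\,\|T'\|\big].\tag{C4}$$

### 3. Operator norms

An $a\times b$ matrix $G$ of independent standard complex Gaussians satisfies [20]

$$(\mathbb E\|G\|^4)^{1/4}\le\sqrt a+\sqrt b+C,\qquad\mathbb E\|GG^\dagger-bI\|^2\le C(a^2+ab).\tag{C5}$$

We transfer the first estimate to $\mathbf V$ by a standard comparison (see, for example, Ref. [21]). A $k\times L$ Gaussian matrix can be written as $G=Q^{1/2}\mathbf V$, with $Q=GG^\dagger$ independent of $\mathbf V$. By symmetry, $\mathbb EQ^{1/2}=\alpha I$ for some $\alpha>0$. Hölder's inequality and the moments $\mathbb E\,\mathrm{Tr}\,Q=kL$ and $\mathbb E\,\mathrm{Tr}\,Q^2=kL(L+k)$ give $\alpha^2\ge L^2/(L+k)$.

Since $\mathbb E[G\mid\mathbf V]=\alpha\mathbf V$, every seminorm $\mathcal N$ satisfies $\alpha^4\,\mathbb E\,\mathcal N(\mathbf V)^4\le\mathbb E\,\mathcal N(G)^4$. Now $\|T\|$ is the squared norm of a $k\times p\kappa$ submatrix of $\mathbf V$, and $\|T'\|$ is the squared norm of a $kd\times\kappa$ rearrangement. Thus

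$$
\begin{aligned}
(\mathbb E\|T\|^2)^{1/2}&\le\frac{L+k}{L^2}\big(\sqrt k+\sqrt{p\kappa}+C\big)^2,\\
(\mathbb E\|T'\|^2)^{1/2}&\le\frac{L+k}{L^2}\big(\sqrt{kd}+\sqrt\kappa+C\big)^2 .
\end{aligned}\tag{C6}
$$

The second line holds for all $\kappa\ge1$ and $k\le d$. For $\kappa>d$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\|T\|\,\|T'\|\big]\le(1+Cd^{-1/3})\,\frac pd\,\frac{(\sqrt{kd}+\sqrt\kappa)^2}{d\kappa}.$$

Substituting into (C4) and (C3), and enlarging the constant in $\eta$, proves (3). ∎

For $\kappa\le d^2$ we have $\eta\le C$. Since $k\le n$, parts (i) and (ii) give the upper bound in (4).

## D. Details on Implementations

### 1. Reconstruction from pivots

**Lemma 4.** *Let $1\le a\le h\le d$, and suppose that $|i\rangle\langle j|\in\mathcal A$ for all $i\le a$ and $j\le h$. Then*

$$\mathcal D\ge a(h-1)\qquad\text{and}\qquad\mathcal D\ge\tfrac14h(h-1)\min(1,ad/\kappa).$$

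*If $ad\ge\kappa$, the data almost surely determine $\Lambda(|j\rangle\langle j'|)$ for all $j,j'\le h$.*

*Proof.* By (A1) and (A2), each off-diagonal matrix unit in $\mathcal A$ contributes one to $\mathcal D$. This proves the first bound.

Let $Y_j$ be the $d\times\kappa$ matrix with entries $\langle b,e|V|j\rangle$, so that $\Lambda(|j\rangle\langle j'|)=Y_jY_{j'}^\dagger$. Stack $Y_1,\dots,Y_a$ into an $ad\times\kappa$ matrix $Y$. It has full rank almost surely, because it is an invertible left multiple of a Gaussian matrix.

Let $\Pi=Y^\dagger(YY^\dagger)^+Y$, where $+$ denotes the pseudoinverse. This projector has rank $\min(ad,\kappa)$. For $j,j'\le h$, the matrix

$$Y_j\Pi Y_{j'}^\dagger=(Y_jY^\dagger)(YY^\dagger)^+(YY_{j'}^\dagger)$$

is a function of the data. If $ad\ge\kappa$, then $\Pi=I$, and the remaining claims follow.

Otherwise put $\xi=ad/\kappa<1$, and take distinct $j,j'$ in $\{a+1,\dots,h\}$. Estimate the traceless matrix $Y_jY_{j'}^\dagger$ by the traceless part of $Y_j\Pi Y_{j'}^\dagger$. The error is the traceless part of $Y_j\Pi^\perp Y_{j'}^\dagger$.

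Given $Y$, the matrices $Y_j$ and $Y_{j'}$ form a Haar-random orthonormal pair in a space of dimension $L-a$. This space contains every matrix $X$ with $X=X\Pi^\perp$. The Haar second moments show that each off-diagonal entry of the error has mean square $(\kappa-ad)/((L-a)^2-1)$. Its law is invariant under unitary conjugation, so the total mean square error is

$$\frac{(d^2-1)(\kappa-ad)}{(L-a)^2-1}=\sigma^2(1-\xi)\frac{L^2-1}{(L-a)^2-1}\le\sigma^2\,\frac{1-\xi}{1-3\xi/4}\le\sigma^2\Big(1-\frac\xi4\Big).$$

The first inequality uses $2aL/(L^2-1)\le3a/L=3\xi/d^2$.

The posterior mean does at least as well as this estimate, so the pair $(j,j')$ contributes at least $\xi/4$ to $\mathcal D$. Pairs involving a pivot contribute one. Summing over the $h(h-1)$ ordered pairs proves the second bound. ∎

### 2. Proof of (iii)

Put $\rho=\max(1,\lfloor r/2\rfloor)\ge r/3$. The hypothesis of Lemma 4 can be met with at most

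$$3\lceil a/\rho\rceil\lceil h/\rho\rceil\tag{D1}$$

training states.

For $r\ge2$, split each of $\{1,\dots,a\}$ and $\{1,\dots,h\}$ into groups of size at most $\rho$. For every pair of groups, one from each partition, use a maximally entangled state supported on their union. For $r=1$, use the usual tomography inputs $|j\rangle$, $(|i\rangle+|j\rangle)/\sqrt2$ and $(|i\rangle+\mathrm i|j\rangle)/\sqrt2$, with $i\le a$, $j\le h$ and $i\ne j$.

If $t\le5$, a single state of Schmidt rank $r$ gives $\mathcal D\ge r^2-r/L\ge k^2/50$, by (A1) and (A2). For $t\ge6$, set

$$t'=\lfloor t/3\rfloor,\qquad h=\min(d,\rho t'),\qquad s=\lceil h/\rho\rceil,\qquad a=\min\big(h,\rho\lfloor t'/s\rfloor\big).$$

Then $t'\ge\max(2,t/4)$, $\max(2,k/12)\le h\le k$ and $s\le\min(t',2h/\rho)$. The cost (D1) is at most $t$.

If $a=h$, Lemma 4 gives $\mathcal D\ge h(h-1)\ge ck^2$. Otherwise

$$a\ge\frac{\rho t'}{2s}\ge\frac{\rho^2t'}{4h}\ge\frac n{144k}.$$

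Lemma 4 then gives both $\mathcal D\ge cn$ and $\mathcal D\ge c\min(k^2,nkd/\kappa)$. In either case (iii) follows. ∎

### 3. Leading constants

Suppose that $a=\lceil\kappa/d\rceil<r$. Let each training state be maximally entangled on the $a$ pivots together with up to $r-a$ further basis vectors. The states can then cover

$$h=\min\big(d,\ a+(r-a)t\big)\ge(1-a/r)k$$

basis vectors. By Lemma 4, the data determine $\Lambda$ on all operators supported on their span, so $\mathcal D\ge h^2-1$. If $a/r\to0$, this matches the upper bound $k(k+1)$ to leading order.

Now suppose that $\kappa/(rtd)\to\infty$ with $\kappa\le d^2$. Then $d\to\infty$, $\eta\to0$ and eventually $k=rt\le d$. Choose states of Schmidt rank $r$ with mutually orthogonal supports, so that $P\in\mathcal A$. Equations (A1), (A2) and (C1) give

$$\mathcal D\ge r^2t-\frac kL+k\Big(1-\frac kL\Big)\Big(\frac{L-d}{L-k}\Big)^2=(1-o(1))(r^2t+rt).$$

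This matches (3).

## E. Resource Requirements

We prove the corollary. For exact learning, apply Lemma 4 with $h=d$ and $a=\lceil\kappa/d\rceil$. The cost (D1) is at most $6(d/\rho+\kappa/\rho^2)\le54t^*$.

Suppose next that $t\le ct^*$. Then $rt\le2cd$ or $r^2t\le2c\kappa$. For small enough $c$, the upper bound in (4) gives $\mathcal D\le d^2/4$ in either case. Since $R_0\ge\sigma^2/2$,

$$R^*\ge R_0/2\ge\frac3{16\kappa}.$$

To pass to trace distance, let $\Xi=\Lambda-\mathbb E[\Lambda\mid\mathcal F]$. This has conditional mean zero given the data and the learner's randomness. Hölder's and the Cauchy–Schwarz inequalities give

$$R^*=\mathbb E\!\int\!dx\,\mathrm{Tr}\big[(\Lambda(x)-\Gamma(x))\,\Xi(x)\big]\le\Big(\mathbb E\!\int\!dx\,\|\Lambda(x)-\Gamma(x)\|_1^2\Big)^{1/2}\Big(\mathbb E\!\int\!dx\,\|\Xi(x)\|^2\Big)^{1/2}.\tag{E1}$$

For fixed $x$, the state $\Lambda(x)$ is distributed as $GG^\dagger/\tau$, where $G$ is a $d\times\kappa$ Gaussian matrix and $\tau=\mathrm{Tr}\,GG^\dagger$. The trace $\tau$ is independent of this state, and $\mathbb E\tau^2\ge L^2$. By (C5),

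$$\mathbb E\|\Xi(x)\|^2\le4\,\mathbb E\|\tilde\Lambda(x)\|^2\le\frac{16}{L^2}\,\mathbb E\|GG^\dagger-\kappa I\|^2\le\frac C{\kappa^2}\Big(1+\frac\kappa d\Big).$$

Substituting into (E1) proves (5). For comparison, the guess $\Gamma(x)=I/d$ has trace-distance risk at most $\min(1,dR_0/4)\le\min(1,d/\kappa)$.

Finally, let $J_\Phi=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$ denote the Choi matrix of a map $\Phi$. Equations (A1) and (A2) give

$$\mathbb E\|J_\Xi\|_2^2\ge\sigma^2(d^2-1-\mathcal D)\ge cd^2/\kappa .$$

With $k=d$ in the definition of $T'$, we have $\|J_\Lambda\|=\|T'\|$. Thus (C6) and $\kappa\le d^2$ give

$$\mathbb E\|J_\Xi\|^2\le4\,\mathbb E\|J_\Lambda\|^2\le Cd^2/\kappa^2 .$$

The argument of (E1), applied to Choi matrices, yields $\mathbb E\|J_\Lambda-J_\Gamma\|_1^2\ge cd^2$. Dividing by $4d^2$ gives the claim for the Choi states. ∎
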